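# A Short Proof of the Variance Bound for Sudoku Latin Square Sampling of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the simulation of $N=p^2$ copies of a Markov chain on the integers, where the copies are sorted at each step and advanced with a Sudoku Latin square sample. Suppose that the conditional distribution functions of the next state are piecewise monotonic in the current state, with at most $r$ pieces, and that the initial approximation is unbiased with variance $\mathcal O(N^{-3/2})$ uniformly on half-lines, as when the initial state is fixed. El Haddad, El Maalouf, Lécot and L'Ecuyer proved that the variance of the estimator of a cost of bounded variation, at a fixed step, is then $\mathcal O(N^{-3/2})$. We give a short proof of this theorem, under the same hypotheses and with a smaller constant. We condition on one of the two permutations that define the sample, and we apply the classical variance inequality for Latin hypercube sampling once to the columns and once to the rows. For $r=1$, the resulting one-step bound is the known bound for simple stratified sampling multiplied by $p/(p-1)$. An example shows that the dependence on $r$ cannot be removed from a bound valid for all chains.

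## 1 Introduction

Let $\{X_n, n\ge 0\}$ be a Markov chain with integer states, and suppose that an expected cost $\mathbb E[c(X_n)]$ is to be estimated from $N$ simulated copies. Independent copies give a variance of order $N^{-1}$. One can do better by sorting the copies before each transition and moving them together, with $N$ points evenly spread over the unit square.

This idea was introduced with deterministic points in [7] and with randomized points in [8], where the order $N^{-3/2}$ was proved for stratified points and one-dimensional states. A version for scrambled nets is given in [1]. El Haddad, El Maalouf, Lécot and L'Ecuyer [3] obtained the same order for *simple stratified sampling* (SSS) and for *Sudoku Latin square sampling* (SLSS). An SLSS sample has one point in each cell of a $p\times p$ grid, and it is also a Latin hypercube sample of size $N=p^2$. It is related to the designs of Tang [10] and to correlated multi-jittered sampling [6], and its use for estimating volumes is analyzed in [4]. Chains with a continuous state space are the subject of [2], whose text we have not been able to consult.

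The difficult part of [3] is the bound for one SLSS step, because all the points depend on the same two random permutations. The proof given there expands the variance over pairs of cells and distinguishes three relative positions of a pair. The covariances are written as sums over a finer grid of $N^2$ squares and split into eight terms, which are estimated separately. If the relevant transition function has $r$ monotonic pieces and total variation $T$, the outcome is the bound

$$
N^{-3/2}\Big(\big(\tfrac{13}{4}+r\big)(T+2)+2(T+2)^2\Big). \tag{1}
$$

Our purpose is to replace this calculation by a short argument, which gives the smaller bound $N^{-3/2}(1+rT)$. We treat the two permutations one after the other. Once the first is fixed, the columns of the grid form a Latin hypercube sample, and in a typical column only a bounded number of points have an uncertain outcome. The conditional mean is in turn a Latin hypercube sum over the rows, and each of its terms is controlled by the sorting. No covariance between individual cells has to be estimated, and the boundary cells need not be counted.

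The tools are classical. The inequality that we apply twice (Lemma 3) is a form of Owen's bound for Latin hypercube sampling [9], and its proof is the computation behind Hoeffding's variance formula for permutation sums [5]. We also use the second-moment calculation for the number of fixed points of a random permutation. The passage from one step to $n$ steps is that of [3, 8], and the short SSS argument is that of [3]. All of these are proved below. What is new here is the proof of the one-step SLSS bound, its constant, and the lower bound of Sect. 4.2.

Section 2 describes the two sampling schemes. Section 3 states the one-step bounds and deduces the bounds at step $n$. Section 4 contains two examples. The one-step bounds are proved in Sect. 5, and Sect. 6 concludes.

## 2 Monte Carlo Simulations of Markov Chains

The state space $\mathcal X$ is $\mathbb N=\{0,1,\dots\}$ or $\mathbb Z$, the transition matrix is $\mathbf P$, and $\mu_n$ is the law of $X_n$. For a measure $\mu$ and a sequence $s$ on $\mathcal X$, we write $\mu s=\sum_x\mu(x)s(x)$. For $h\in\mathcal X$, let $s_h$ be the indicator of $\{x: x\le h\}$, and let

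$$
q_h(x):=\mathbf Ps_h(x)=\mathbb P(X_{n+1}\le h\mid X_n=x).
$$

Transitions are sampled by inversion. For $0<u<1$, we set $F_x^{-1}(u):=\min\{h: u\le q_h(x)\}$, so that

$$
F_x^{-1}(u)\le h\iff u\le q_h(x). \tag{2}
$$

Let $N=p^2$ and $[1,p]:=\{1,\dots,p\}$. We take $p\ge2$ and put $\gamma:=p/(p-1)\le 2$. (For $N=1$, an indicator has variance at most $1/4$ and the bound $1+rT$ is trivial.)

The approximation $\widehat\mu_n$ of $\mu_n$ is the empirical distribution of the $N$ states at step $n$. We sort these states as $x_1\le\dots\le x_N$ and group them in $p$ blocks:

$$
x_{i,m}:=x_{(i-1)p+m},\qquad i,m\in[1,p].
$$

The unit square is divided into $N$ equal cells, indexed by a column $i$ and a row $j$. One random point is drawn in each cell, independently of the past. A point $(w_1,w_2)$ produces the new state $F^{-1}_{x_k}(w_2)$, where $k=\lceil Nw_1\rceil$. The point in cell $(i,j)$ therefore produces a state of the form

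$$
y_{ij}=F^{-1}_{x_{i,m_{ij}}}\Big(\frac{j-1+U_{ij}}{p}\Big), \tag{3}
$$

and $\widehat\mu_{n+1}$ is the empirical distribution of the $y_{ij}$. In both schemes below, each pair $(m_{ij},U_{ij})$ is uniform on $[1,p]\times(0,1)$.

### 2.1 Simple Stratified Sampling

The points are independent and uniform in their cells. Equivalently, the $N$ pairs $(m_{ij},U_{ij})$ are independent.

### 2.2 Sudoku Latin Square Sampling

Let $\sigma$ and $\tau$ be uniform random permutations of $[1,p]$, and let $\xi_{ij}$ and $\xi'_{ij}$ be uniform on $(0,1)$, all mutually independent. As in [3], the point in cell $(i,j)$ is

$$
\Big(\frac{i-1}{p}+\frac{\sigma(j)-1+\xi'_{ij}}{N},\ \ \frac{j-1}{p}+\frac{\tau(i)-1+\xi_{ij}}{N}\Big).
$$

In the notation of (3), this gives

$$
m_{ij}=\sigma(j),\qquad U_{ij}=\frac{\tau(i)-1+\xi_{ij}}{p}. \tag{4}
$$

## 3 Convergence Analysis

We write $\mathbb E_n$ and $\operatorname{Var}_n$ for expectation and variance conditional on the states at step $n$. Let

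$$
TV(s):=\sum_{x\in\mathcal X}|s(x+1)-s(x)|,\qquad M:=\sup_{h\in\mathcal X}TV(q_h).
$$

A sequence *has at most $r$ monotonic pieces* if $\mathcal X$ can be partitioned into at most $r$ intervals on each of which it is monotonic. If such a sequence takes its values in $[0,1]$, its total variation is at most $2r-1$, because each piece and each junction between pieces contributes at most $1$.

As in [3], we assume that $\widehat\mu_0s$ is unbiased for $\mu_0s$ for every $s\ge0$, and that

$$
\operatorname{Var}(\widehat\mu_0s_h)\le z_0N^{-3/2}\quad\text{for all }h\in\mathcal X.
$$

For a fixed initial state, this holds with $z_0=0$.

### 3.1 Simple Stratified Sampling

The next two statements are from [3]. They serve as a benchmark and are not used in the analysis of SLSS.

**Lemma 1.** *One step of SSS satisfies:*

1. *$\mathbb E_n[\widehat\mu_{n+1}s]=\widehat\mu_n\mathbf Ps$ for every $s\ge0$;*
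2. *$\operatorname{Var}_n(\widehat\mu_{n+1}s_h)\le (TV(q_h)+2)/(4N^{3/2})$ for every $h\in\mathcal X$.*

**Proposition 1.** *If $M<\infty$, the three conclusions of Proposition 2 below hold for SSS, with $z_{n+1}=M^2z_n+(M+2)/4$.*

### 3.2 Sudoku Latin Square Sampling

The next two statements imply Lemma 3, Proposition 3 and the SLSS case of Remark 2 in [3].

**Lemma 2.** *One step of SLSS satisfies:*

1. *$\mathbb E_n[\widehat\mu_{n+1}s]=\widehat\mu_n\mathbf Ps$ for every $s\ge0$;*
2. *if $q_h$ has at most $r$ monotonic pieces, then*

$$
\operatorname{Var}_n(\widehat\mu_{n+1}s_h)\le\gamma\,\frac{(2r-1)\,TV(q_h)+2}{4N^{3/2}}\le\frac{1+r\,TV(q_h)}{N^{3/2}}.
$$

**Proposition 2.** *Suppose that every $q_h$ has at most $r$ monotonic pieces, and define $z_{n+1}=M^2z_n+1+rM$. For SLSS and every $n\ge0$:*

1. *$\mathbb E[\widehat\mu_ns]=\mu_ns$ for every $s\ge0$;*
2. *$\operatorname{Var}(\widehat\mu_ns_h)\le z_nN^{-3/2}$ for every $h\in\mathcal X$;*
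3. *$\operatorname{Var}(\widehat\mu_nc)\le TV(c)^2\,z_nN^{-3/2}$ for every $c\ge0$ with $TV(c)<\infty$.*

*Proof.* Part 1 follows by induction from part 1 of Lemma 2.

If $TV(c)<\infty$, then $c=c(+\infty)-\sum_h(c(h+1)-c(h))s_h$, and the series converges absolutely and uniformly. Since $\widehat\mu_n$ and $\mu_n$ both have mass $1$,

$$
\widehat\mu_nc-\mu_nc=-\sum_{h}\big(c(h+1)-c(h)\big)\big(\widehat\mu_ns_h-\mu_ns_h\big).
$$

By the triangle inequality in $L^2$, part 2 at step $n$ implies part 3 at step $n$.

Part 2 holds at step $0$ by assumption. If it holds at step $n$, we apply the law of total variance, Lemma 2, and part 3 with $c=q_h$:

$$
\operatorname{Var}(\widehat\mu_{n+1}s_h)=\operatorname{Var}(\widehat\mu_nq_h)+\mathbb E\big[\operatorname{Var}_n(\widehat\mu_{n+1}s_h)\big]\le\frac{M^2z_n+1+rM}{N^{3/2}}.
$$

This completes the induction. $\square$

The same proof, with Lemma 1 in place of Lemma 2, gives Proposition 1.

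*Remark 1.* By the first inequality of Lemma 2, the term $1+rM$ in the recursion can be replaced by $\gamma((2r-1)M+2)/4$. For $r=1$, this is $\gamma$ times the corresponding term for SSS. The large gap between the SLSS and SSS constants in [3] thus disappears for monotonic $q_h$.

## 4 Examples

### 4.1 Monotone Chains

Suppose that $X_{n+1}=\Phi(X_n,\eta_{n+1})$, where the $\eta_n$ are independent and identically distributed and $\Phi$ is non-decreasing in its first argument. The Geo/Geo/1 queue simulated in [3] is of this type. Every $q_h$ is then non-increasing, so $r=1$ and $M\le1$. For a fixed initial state, Remark 1 gives

$$
\operatorname{Var}(\widehat\mu_ns_h)\le\frac{3\gamma}{4}\,\frac{n}{N^{3/2}}.
$$

With $r=T=1$, the bound (1) gives $123/4$ in place of $3\gamma/4$.

### 4.2 An Oscillating Chain

Let $p$ be even, and take integers $1\le r\le p$ and $1\le d\le p/2$. Let $\mathcal X=\mathbb N$, and let the current states be $0,1,\dots,N-1$. The chain jumps from $x$ to $0$ with probability $q_0(x)$, and to $1$ otherwise. We set $q_0(x_{i,m})=d/p$ if $i\le r$ and $m\le p/2$, and $q_0=0$ at all other states. Then $q_0$ has at most $r$ monotonic pieces, and $TV(q_0)=(2r-1)d/p$.

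By (2)–(4), $y_{ij}=0$ exactly when $i\le r$, $j\le d$ and $\sigma(j)\le p/2$. Hence $N\widehat\mu_{n+1}s_0$ is $r$ times the hypergeometric variable $|\{j\le d:\sigma(j)\le p/2\}|$, and

$$
\operatorname{Var}_n(\widehat\mu_{n+1}s_0)=\frac{r^2}{N^2}\cdot\frac{d(p-d)}{4(p-1)}\ge\frac{r^2d}{8N^2}\ge\frac{r\,TV(q_0)}{16\,N^{3/2}}.
$$

The term $r\,TV(q_h)$ in Lemma 2 is therefore attained up to a factor $16$ on this family. For $r=p$ and $d=1$, the variance equals $1/(4N)$ although $TV(q_0)<2$. So SLSS, unlike SSS, admits no one-step bound $CN^{-3/2}$ with $C$ depending only on $TV(q_h)$. The chain in this example varies with $N$, so the example does not concern the rate for a fixed chain.

## 5 The Proofs

Throughout this section the states at step $n$ are fixed, and we drop the subscript from $\mathbb E_n$ and $\operatorname{Var}_n$. We use the fact that a random variable with values in an interval of length $L$ has variance at most $L^2/4$.

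Part 1 of Lemmas 1 and 2 has a common proof. Since $(m_{ij},U_{ij})$ is uniform, (3) gives

$$
\mathbb E[s(y_{ij})]=\sum_{m=1}^p\int_{(j-1)/p}^{j/p}s\big(F^{-1}_{x_{i,m}}(u)\big)\,du .
$$

The sum over $i$ and $j$ is $\sum_{k=1}^N\mathbf Ps(x_k)=N\widehat\mu_n\mathbf Ps$, as required.

### 5.1 Proof of Lemma 1

The variable $N\widehat\mu_{n+1}s_h$ is the sum of the independent indicators $1\{y_{ij}\le h\}$. Let $\alpha_i$ and $\beta_i$ be the minimum and maximum of $q_h(x_{i,m})$ over $m$. By (2), the indicator of cell $(i,j)$ is constant unless $p\alpha_i<j<p\beta_i+1$. This leaves at most $p(\beta_i-\alpha_i)+2$ cells in column $i$. Since the states are sorted, $\sum_i(\beta_i-\alpha_i)\le TV(q_h)$. The variance of the sum is thus at most $p(TV(q_h)+2)/4$, and we divide by $N^2$. $\square$

### 5.2 Proof of Lemma 2

We first prove the Latin hypercube inequality in the form that we need.

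**Lemma 3.** *Let $\pi$ be a uniform random permutation of $[1,p]$. Let $f_1,\dots,f_p$ be bounded random functions on $[1,p]$, mutually independent and independent of $\pi$. Then*

$$
\operatorname{Var}\Big(\sum_{k}f_k(\pi(k))\Big)\le\gamma\sum_k\operatorname{Var}\big(f_k(\pi(k))\big).
$$

*Proof.* After subtracting constants, we may assume that each $f_k(\pi(k))$ has mean zero. The numbers $e_k(m):=\mathbb E[f_k(m)]$ then satisfy $\sum_me_k(m)=0$. For $k\ne l$, the pair $(\pi(k),\pi(l))$ is uniform over pairs of distinct elements, so

$$
\mathbb E\big[f_k(\pi(k))f_l(\pi(l))\big]=\frac{\sum_{m\ne m'}e_k(m)e_l(m')}{p(p-1)}=-\frac{\sum_me_k(m)e_l(m)}{p(p-1)}.
$$

For each $m$, we have $-\sum_{k\ne l}e_k(m)e_l(m)=\sum_ke_k(m)^2-\big(\sum_ke_k(m)\big)^2$. The covariances therefore add up to at most

$$
\frac1{p-1}\sum_k\frac1p\sum_me_k(m)^2\le\frac1{p-1}\sum_k\mathbb E\big[f_k(\pi(k))^2\big].
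$$

Adding the variances gives the result. $\square$

*Proof of Lemma 2, part 2.* For $j\in[1,p]$, we cut out the part of $q_h$ that lies in row $j$:

$$
b_j(x):=\min\big\{1,\ \max\{0,\ pq_h(x)-j+1\}\big\}.
$$

Each $b_j$ is a non-decreasing function of $q_h$ with values in $[0,1]$, so it has at most $r$ monotonic pieces. Moreover $\sum_jb_j=pq_h$, and the increments $b_j(x+1)-b_j(x)$, $j\in[1,p]$, are all non-negative or all non-positive. Consequently

$$
TV(b_j)\le2r-1,\qquad \sum_jTV(b_j)=p\,TV(q_h). \tag{5}
$$

By (2)–(4),

$$
S:=N\widehat\mu_{n+1}s_h=\sum_{i,j}1\big\{U_{ij}\le b_j(x_{i,\sigma(j)})\big\}.
$$

We bound the two terms of $\operatorname{Var}(S)=\mathbb E[\operatorname{Var}(S\mid\sigma)]+\operatorname{Var}(\mathbb E[S\mid\sigma])$.

**a. Columns.** Given $\sigma$, we have $S=\sum_if_i(\tau(i))$, where the functions

$$
f_i(t):=\sum_j1\Big\{\frac{t-1+\xi_{ij}}p\le b_j(x_{i,\sigma(j)})\Big\}
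$$

are mutually independent and independent of $\tau$. The $j$th term of $f_i$ is constant unless $(j,\sigma(j))$ belongs to

$$
D_i:=\{(j,m)\in[1,p]^2:0<b_j(x_{i,m})<1\}.
$$

Let $K_i$ be the number of pairs $(j,m)\in D_i$ with $\sigma(j)=m$. Given $\sigma$, the values of $f_i$ lie in an interval of length $K_i$, so Lemma 3 gives $\operatorname{Var}(S\mid\sigma)\le\gamma\sum_iK_i^2/4$.

For each $m$, at most one integer $j$ satisfies $j-1<pq_h(x_{i,m})<j$. Hence $|D_i|\le p$. An event $\{\sigma(j)=m\}$ has probability $1/p$, and two distinct such events occur together with probability at most $1/(p(p-1))$. Therefore

$$
\mathbb E[K_i^2]\le\frac pp+\frac{p(p-1)}{p(p-1)}=2,\qquad\text{and so}\qquad\mathbb E[\operatorname{Var}(S\mid\sigma)]\le\frac{\gamma p}2. \tag{6}
$$

**b. Rows.** Each $U_{ij}$ is uniform and independent of $\sigma$, so

$$
\mathbb E[S\mid\sigma]=\sum_jg_j(\sigma(j)),\qquad g_j(m):=\sum_ib_j(x_{i,m}).
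$$

For $m<m'$, the sorting gives

$$
x_{1,m}\le x_{1,m'}\le x_{2,m}\le x_{2,m'}\le\dots\le x_{p,m}\le x_{p,m'},
$$

and hence $|g_j(m')-g_j(m)|\le TV(b_j)$. By Lemma 3 and (5),

$$
\operatorname{Var}(\mathbb E[S\mid\sigma])\le\frac\gamma4\sum_jTV(b_j)^2\le\frac{\gamma p}4\,(2r-1)\,TV(q_h). \tag{7}
$$

Adding (6) and (7) and dividing by $N^2=pN^{3/2}$ gives the first inequality of the lemma. The second follows from $\gamma\le2$. $\square$

## 6 Conclusion

The variance of one SLSS step splits into two Latin hypercube variances. The column term is at most $N^{-3/2}$ for every chain. The row term is the only place where sorting and piecewise monotonicity are used. Together they give the theorem of [3] under its original hypotheses, with the constant $1+rT$ in place of the constant in (1).

For monotone chains, the resulting bound is within a factor $p/(p-1)$ of the SSS bound. It does not explain why SLSS had a markedly smaller variance than SSS in the experiments of [3]. Section 4.2 shows that such an advantage cannot hold for every chain and every array of states, so an explanation would need further assumptions.

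## References

1. J. Du, J. Dick, Z. Pan and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.
2. R. El Haddad, J. El Maalouf, R. Fakhereddine and C. Lécot. Simulation of Markov chains with continuous state space by using simple stratified and Sudoku Latin square sampling. In *Advances in Modeling and Simulation: Festschrift for Pierre L'Ecuyer*. Springer, 2022.
3. R. El Haddad, J. El Maalouf, C. Lécot and P. L'Ecuyer. Sudoku Latin square sampling for Markov chain simulation. In *Monte Carlo and Quasi-Monte Carlo Methods 2018*. Springer, 2020.
4. R. El Haddad, R. Fakhereddine, C. Lécot and G. Venkiteswaran. Extended Latin hypercube sampling for integration and simulation. In *Monte Carlo and Quasi-Monte Carlo Methods 2012*, pages 317–330. Springer, 2013.
5. W. Hoeffding. A combinatorial central limit theorem. *The Annals of Mathematical Statistics*, 22:558–566, 1951.
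6. A. Kensler. Correlated multi-jittered sampling. Pixar Technical Memo 13-01, 2013.
7. C. Lécot and B. Tuffin. Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, pages 329–344. Springer, 2004.
8. P. L'Ecuyer, C. Lécot and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56:958–975, 2008.
9. A.B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34:1884–1910, 1997.
10. B. Tang. Orthogonal array-based Latin hypercubes. *Journal of the American Statistical Association*, 88:1392–1397, 1993.
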